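# Relaxed Replicability is Not Free in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study three relaxations of replicability in stochastic $K$-armed bandits: replicating only the number of draws of each arm, replicating only the number of draws of the best arm, and telling the algorithm the gaps. Komiyama, Ito, Yoshida and Koshino proposed them and asked whether they remove the regret term of order $\rho^{-2}$, where $\rho$ is the nonreplication probability.

For constant $\rho$, we show that replicating the counts is as costly as replicating the whole sequence, up to logarithmic factors, on every instance with known means. For known gaps, we determine the optimal regret for every gap vector and every $\rho\le1/2$, again up to logarithmic factors. The worst-case price is a factor $\min\{K/\rho^2,K^2\}$, so the hypothesis that known gaps remove the $\rho^{-2}$ term holds for bounded $K$ and fails for $K\ge\rho^{-2}$. Replicating only the count of the best arm is much cheaper: over long horizons its $\rho^{-2}$ term is $\Theta(1/(\rho^2\Delta))$, where $\Delta$ is the smallest gap. Under this notion, multiplying the horizon by a constant can reduce the optimal regret by a factor of order $K$.

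## 1 Introduction

An adaptive experiment is hard to repeat, because the data it collects depend on the noise it has already seen. In the multi-armed bandit problem, a forecaster draws one of $K$ arms in each of $T$ rounds. Standard algorithms have regret $O(H\log T)$, where $H=\sum_{i\ge2}1/\Delta_i$ and $\Delta_i$ is the gap of the $i$-th best arm (Auer et al., 2002). Two runs of such an algorithm rarely make the same draws.

An algorithm is $\rho$-replicable if two runs with a shared seed and independent rewards make the same draws with probability at least $1-\rho$ (Impagliazzo et al., 2022; Esfandiari et al., 2023). Komiyama et al. (2024) showed that the cost of this property is additive: regret $O(H\log T)+\tilde O(K^2H/\rho^2)$ is attainable. Deb and Banerjee (2026) showed that the worst-case regret is $\tilde\Theta(KH/\rho^2)$. The replication term therefore dominates unless the horizon is extremely long.

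### 1.1 Relaxed replicability

Komiyama et al. close their paper by asking whether a relaxed setting avoids the $\rho^{-2}$ term. A statistical test depends on the sample sizes and not on the order of the draws. They therefore suggest replicating only the counts, or only the count of the top arm. They also attribute the term to the need to estimate the gaps precisely, and hypothesize that it disappears when the gaps are known. The following example shows how differently these relaxations behave.

**Example 1 (Equally spaced means).** Suppose the means are $1/K,2/K,\dots,1$, assigned to the arms in an unknown order. Without replicability, the regret is $\tilde O(K)$. For long horizons, our results give the following optimal rates.

- If the means are known and the sequence is replicated, the rate is $\tilde\Theta(\min\{K^2/\rho^2,K^3\})$.
- If the means are known and only the counts are replicated, the rate is $\tilde\Theta(K^2)$ already at $\rho=1/2$.
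- If nothing is known and only the count of the best arm is replicated, the rate is $\tilde\Theta(K/\rho^2)$.

### 1.2 Main results

Table 1 summarizes the results. Each of our lower bounds in the table holds for every gap vector.

**Table 1.** Regret for long horizons. The complexity $\Psi_\rho$ is defined in Section 3, and $L=O(\log T+\log^3(K/\rho))$. Tildes hide logarithmic factors in $K$, $T$ and $1/\rho$. The first row is due to Deb and Banerjee (2026) and concerns bounded rewards.

| Replicated | Known | Upper bound | Lower bound |
|---|---|---|---|
| Sequence | nothing | $\tilde O(KH/\rho^2)$ | $\tilde\Omega(KH/\rho^2)$, for gaps that depend on the algorithm |
| Sequence | gaps or means | $\tilde O(\Psi_\rho)$ (Theorem 2) | $\tilde\Omega(\Psi_\rho)$ (Theorem 5) |
| Counts | gaps or means | $\tilde O(\Psi_\rho)$ (Theorem 2) | $\tilde\Omega(\Psi_{1/2})$ (Theorem 4) |
| Top count | nothing | $O(HL+1/(\rho^2\Delta))$ (Theorem 3) | $\Omega(1/(\rho^2\Delta))$ (Theorem 6) |
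| Top count | gaps | $O(HL)$ (Theorem 3) | |

The earlier lower bounds move the means continuously and use replicability at every intermediate instance. They do not apply when the means are known, since the algorithm then needs to be replicable on only $K!$ instances. We instead represent the run of an arbitrary algorithm as sampling without replacement from a chain of urns. We then evaluate one statistic of the urns in two ways, as a martingale and through an independent second run.

After the setup (Section 2), we introduce the complexity $\Psi_\rho$ (Section 3), the two algorithms (Sections 4 and 5), and the lower bounds (Section 6). All proofs are in the appendices.

## 2 Problem Setup

There are $K\ge2$ arms and $T\ge2$ rounds. Rewards are independent Gaussians with variance one. An instance consists of means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$ and a bijection $\pi$ from the arms to the *ranks* $[K]$. Arm $a$ has mean $\mu_{\pi(a)}$. Let

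$$\Delta_i=\mu_1-\mu_i,\qquad \Delta=\Delta_2,\qquad H_s=\sum_{i\ge2}\Delta_i^{-s},\qquad H=H_1 .$$

A dataset contains one row of rewards for each arm, and the $n$-th draw of an arm reveals the $n$-th entry of its row. An algorithm knows $K,T,\rho$, and all of its randomness is contained in a seed $U$.

If rank $i$ is drawn $N_i$ times, the regret is $\mathrm{Regret}(T)=\sum_i\Delta_iN_i$. We write $\overline{\mathrm{Regret}}(T)$ for its expectation when $\pi$ is uniformly random. Our upper bounds hold for every $\pi$, and our lower bounds hold for this average.

**Definition 1 (Three notions of replicability).** Run an algorithm twice on an instance, with the same seed and independent datasets. It is $\rho$-replicable on that instance

- *in sequence*, if the sequences of draws differ with probability at most $\rho$;
- *in counts*, if the vectors $(N_1,\dots,N_K)$ differ with probability at most $\rho$;
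- *in top count*, if the values of $N_1$ differ with probability at most $\rho$.

Each notion implies the next. We assume $0<\rho\le1/2$ throughout.

By default, replicability is required on all instances. With *known gaps*, the algorithm may depend on $(\Delta_i)$ and must be replicable only on instances with these gaps. With *known means*, it may depend on $(\mu_i)$ and must be replicable only for the $K!$ choices of $\pi$. A lower bound for known means thus applies in all three settings.

The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 The Resistance of a Gap Vector

Suppose each mean is known to accuracy $\epsilon$. To discard rank $i$ and keep rank 1, an algorithm must let the probability of discarding an arm rise from zero to one as the gap goes from $0$ to $\Delta_i$. This is harmless across an interval that contains no arms. Elsewhere, every nearby arm contributes to nonreplication. The best choice spreads the rise like a voltage across resistors in series.

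**Definition 2 (Resistance).** Let $m_\epsilon(x)=|\{j\in[K]:|\Delta_j-x|\le\epsilon\}|$. For $i\ge2$, with $1/0=\infty$, define

$$R_i(\epsilon)=\frac1\epsilon\int_0^{\Delta_i}\frac{dx}{m_\epsilon(x)},\qquad
\epsilon_i(\rho)=\sup\{\epsilon>0:R_i(\epsilon)\ge\rho^{-2}\},\qquad
\Psi_\rho=\sum_{i=2}^K\frac{\Delta_i}{\epsilon_i(\rho)^2}.$$

The function $R_i$ is nonincreasing. Let $\delta_i=\max_{2\le j\le i}(\Delta_j-\Delta_{j-1})$ be the largest spacing between ranks $1$ and $i$.

**Lemma 1.**

1. We have $\max\{\delta_i/2,\ \rho\Delta_i/\sqrt{2K}\}\le\epsilon_i(\rho)\le\Delta_i$. Hence $H\le\Psi_\rho\le4H\min\{K/\rho^2,K^2\}$.
2. If $\rho^{-2}\ge2K$, then $\epsilon_i(\rho)=\delta_i/2$.
3. We have $\epsilon_i(\rho)\ge4\rho^2\epsilon_i(1/2)$.
4. In Example 1, $\Psi_\rho\ge\frac K8\min\{K/\rho^2,K^2\}$ and $H\le K(1+\log K)$.

## 4 An Algorithm for Known Gaps

Let $e_p=2^p\Delta/4$. For $i\ge2$, let $p_i\ge0$ be the largest integer with $e_{p_i}<\epsilon_i(\rho)$. Algorithm 1 has one phase for each distinct value $p$ among the $p_i$.

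For such a phase, put $e=e_p$ and $g=\min\{\Delta_i:p_i=p\}$. Let $f_p$ be the probability density on $[e,g-e]$ proportional to $1/m_e$. If $m_e$ vanishes on a subset of this interval of positive length, let $f_p$ be uniform on that subset instead. Let $\psi_p$ be the distribution function of the convolution of $f_p$ with the uniform density on $[-e/2,e/2]$. Finally, set

$$\ell=\lceil4\log_2K\rceil,\qquad w_p=40\,\ell\,2^{p/\ell},\qquad n_p=\left\lceil 8(w_p/e_p)^2\log(8K^2T/\rho)\right\rceil .$$

We use correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). On any finite set there is a map $\mathrm{CS}(Q,U)$ that has law $Q$ and satisfies $\mathbb P[\mathrm{CS}(Q,U)\ne\mathrm{CS}(Q',U)]\le2\,\mathrm{TV}(Q,Q')$ for all distributions $Q,Q'$.

> **Algorithm 1: Resistance Elimination**
>
> Start with all arms active. For each phase $p$, in decreasing order:
>
> 1. Draw each active arm $n_p$ times. From these draws, compute $\hat\Delta_a=\max_{b\text{ active}}\hat\mu_b-\hat\mu_a$.
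> 2. Let $Q$ be the law of the set that keeps each active arm $a$ independently with probability $\cos^2(\frac\pi2\psi_p(\hat\Delta_a))$.
> 3. Replace the active set by $\mathrm{CS}(Q,U_p)$, where $U_p$ is a fresh part of the seed.
>
> Draw the first active arm (or the first arm, if none is active) in the remaining rounds.

**Theorem 2.** With known gaps, Algorithm 1 is $\rho$-replicable in sequence, and

$$\mathbb E[\mathrm{Regret}(T)]=O\big(\Psi_\rho\log^2K\,\log(KT/\rho)\big).$$

## 5 An Algorithm for the Top Count

We now assume no knowledge of the instance. To replicate the top count, it suffices to replicate the total number of suboptimal draws. Algorithm 2 explores nonreplicably and then pads this total to a replicable value.

Let $q=2+\lceil\log K\rceil$ and $L=\log T+q^2\log(K/\rho)$. The padded total is a constant multiple of a rounded estimate of

$$\Phi=LH_2+\rho^{-2}H_q^{2/q}\asymp LH_2+(\rho\Delta)^{-2}.$$

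The sample sizes differ between runs, so the bias of a plug-in estimate would differ as well. We therefore use a nearly unbiased estimate. The universal constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

> **Algorithm 2: Explore, Pad, and Commit**
>
> 1. In phase $p=1,2,\dots$, draw each active arm $\lceil C_1L4^p\rceil$ times. Eliminate each arm $a$ whose empirical gap in this phase exceeds $2^{-p}$, and record that gap as $d_a$. Stop when one arm $\hat a$ remains.
> 2. For $a\ne\hat a$ and $s\in\{2,q\}$, let $\omega_{a,s}=d_a^{-s}/\sum_{b\ne\hat a}d_b^{-s}$. For each $a\ne\hat a$, take
> $$n_a=\left\lceil C_2\big(L+(\omega_{a,2}+\omega_{a,q})/\rho^2\big)/d_a^2\right\rceil$$
> fresh draws of both $\hat a$ and $a$. Let $x_a$ be the sample mean of $\hat a$ minus that of $a$. With $\sigma_a^2=2/n_a$ and $t_a=d_a/(2q\sigma_a^2)$, compute
> $$\hat H_s=\sum_{a\ne\hat a}\int_0^{t_a}\frac{t^{s-1}}{(s-1)!}\,e^{-tx_a-t^2\sigma_a^2/2}\,dt ,$$
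> and clip it to $[\frac12\sum_ad_a^{-s},\,2\sum_ad_a^{-s}]$.
> 3. Let $\hat\Phi=L\hat H_2+\rho^{-2}\hat H_q^{2/q}$. With a shared $u\sim\mathrm{Unif}(0,1)$, set $D=\lceil C_3\exp(\lceil\log\hat\Phi-u\rceil+u)\rceil$.
> 4. Draw the arm with the smallest $d_a$ until the arms other than $\hat a$ have exactly $D$ draws in total. Then commit to $\hat a$.
>
> *Fallback.* If Steps 1–2 are unfinished after $\lfloor T/K\rfloor$ rounds, or if $D>\lfloor T/K\rfloor$, instead complete the draws to a fixed allocation in which every arm has at least $\lfloor T/K\rfloor$ draws.

**Theorem 3.** Algorithm 2 is $\rho$-replicable in top count on every instance. If $T\ge CK(LH_2+(\rho\Delta)^{-2})$, then

$$\mathbb E[\mathrm{Regret}(T)]=O\left(HL+\frac1{\rho^2\Delta}\right).$$

With known gaps, replace Steps 2–3 by $D=\lceil C_3LH_2\rceil$. The resulting algorithm is $\rho$-replicable in top count and has regret $O(HL)$ for $T\ge CKLH_2$.

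## 6 Regret Lower Bounds

The first two bounds hold for algorithms that are designed for one mean vector.

**Theorem 4 (Counts).** For every mean vector, any algorithm with known means that is $\frac12$-replicable in counts satisfies

$$\overline{\mathrm{Regret}}(T)\ge c\min\{\Psi_{1/2}/\log^2K,\ T\Delta\}.$$

**Theorem 5 (Sequence).** For every mean vector and every $\rho\le1/2$, any algorithm with known means that is $\rho$-replicable in sequence satisfies

$$\overline{\mathrm{Regret}}(T)\ge c\min\{\Psi_\rho/\log^2K,\ T\Delta\}.$$

**Theorem 6 (Top count).** Let $\rho\le1/10$, and consider an algorithm that is $\rho$-replicable in top count on all instances.

1. For every mean vector, $\overline{\mathrm{Regret}}(T)\ge c\min\{1/(\rho^2\Delta),\,T\Delta\}$.
2. If $\Delta_2=\dots=\Delta_K$ and $T\le K/(400\rho^2\Delta^2)$, then $\overline{\mathrm{Regret}}(T)\ge T\Delta/32$.

**Remark (The known-gap hypothesis).** For bounded $K$, Lemma 1 and Theorem 2 give regret $O(H\log(T/\rho))$, which confirms the hypothesis in that case. In Example 1, however, Theorem 5 gives

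$$\overline{\mathrm{Regret}}(T)\ge\frac{cK^2}{\rho^2\log^2K}\qquad\text{whenever }K\ge\rho^{-2}\text{ and }T\ge K^4 .$$

This is $\tilde\Omega(KH/\rho^2)$, the worst-case rate for unknown gaps. The cost here comes from deciding which arm has which gap.

**Remark (A longer horizon can lower the regret).** Fix $K$ and equal gaps $\Delta$, and let $\rho$ be sufficiently small. Under top-count replicability, the optimal regret at $T=\lfloor K/(400\rho^2\Delta^2)\rfloor$ is $\Theta(K/(\rho^2\Delta))$ by Theorem 6. At $T=\lceil CK/(\rho^2\Delta^2)\rceil$ it is $\Theta(1/(\rho^2\Delta))$ by Theorems 3 and 6. In this regime, the horizon condition of Theorem 3 is necessary up to a constant.

## 7 Related Work

Replicability was introduced by Impagliazzo et al. (2022), whose randomized rounding appears in Step 3 of Algorithm 2. Esfandiari et al. (2023) brought the notion to bandits. The questions studied here are those of Komiyama et al. (2024).

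The closest lower bounds are due to Deb and Banerjee (2026). They require sequence replicability on all Bernoulli instances, and their hard gap vector depends on the algorithm. They ask whether one multiset of gaps forces regret $\tilde\Omega(KH/\rho^2)$ for every algorithm. The proof of Theorem 5 also covers Bernoulli means in $[1/4,3/4]$ (Appendix D.1), so equally spaced means answer this question for $\rho\ge K^{-1/2}$. Our Theorem 6 adapts the interpolation argument of Impagliazzo et al., Komiyama et al., and Deb and Banerjee.

**Replicating many decisions.** Hopkins et al. (2024) relate replicable estimation of many means to isoperimetry. Correlated sampling was applied to replicability by Bun et al. (2023) and Kalavasis et al. (2023). The new ingredient of Algorithm 1 is the choice of $\psi_p$.

**Known means and gaps.** Without replicability, knowledge of the best mean and the smallest gap permits bounded regret (Bubeck et al., 2013). Garivier et al. (2016) analyze two arms with a known gap. Simchowitz et al. (2017) prove lower bounds for best-arm identification that are averaged over relabelings. We borrow their viewpoint that nearby arms are interchangeable until one of them has been drawn often.

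**Other tools.** Evaluating one correlation statistic in two ways is the pattern of fingerprinting arguments (Bun et al., 2014). We also use exponential weights (Freund and Schapire, 1997), successive elimination (Even-Dar et al., 2006), and a truncated form of the unbiased estimator of inverse powers of a normal mean (Voinov, 1985).

## 8 Discussion

We have compared three relaxations of replicability. Replicating counts, or knowing the gaps, leaves a worst-case price that is polynomial in $K$. Replicating the top count removes $K$ from the $\rho^{-2}$ term over long horizons, and combining it with known gaps removes that term entirely.

Several questions remain. For counts with known means, our bounds $\tilde\Omega(\Psi_{1/2})$ and $\tilde O(\Psi_\rho)$ do not determine the dependence on small $\rho$. Theorems 2 and 5 differ by logarithmic factors, including $\log T$. Algorithm 1 samples from up to $2^K$ sets, and we make no claim about its running time. Algorithm 2 can have linear regret below its horizon threshold.

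### 8.1 Summary for Practitioners

Prior knowledge of the gaps helps when the means form a few well-separated groups. It helps little when many means are spread evenly. If only the sample size of the best arm must be reproduced and the experiment is long, one can explore as usual and pad the suboptimal draws afterwards.

## Appendix A. Proofs on the Resistance

**Proof of Lemma 1.** If $\epsilon<\delta_i/2$, then $m_\epsilon$ vanishes on an interval inside $[0,\Delta_i]$, and $R_i(\epsilon)=\infty$. If $\epsilon\ge\delta_i/2$, then $m_\epsilon\ge1$ on $[0,\Delta_i]$, so $R_i(\epsilon)\le\Delta_i/\epsilon<2K$. This proves part 2 and $\delta_i/2\le\epsilon_i(\rho)\le\Delta_i$.

Since $\int m_\epsilon\le2\epsilon K$, Cauchy–Schwarz gives $R_i(\epsilon)\ge\Delta_i^2/(2K\epsilon^2)$. Together with $\delta_i\ge\Delta_i/K$, this proves part 1. Part 3 follows from $R_i(\epsilon/t)\ge tR_i(\epsilon)$ for $t\ge1$.

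In Example 1, for $1/K\le\epsilon\le1/2$ we have $m_\epsilon\ge\lfloor\epsilon K\rfloor\ge\epsilon K/2$ on $[0,\Delta_K]$. Thus $R_i(\epsilon)\le2/(K\epsilon^2)$, and $\epsilon_i(\rho)\le\max\{1/K,\rho\sqrt{2/K}\}$. Part 4 follows because $\sum_i\Delta_i\ge K/4$ and $H=K\sum_{j<K}1/j$. ∎

## Appendix B. Proofs on Algorithm 1

Throughout Appendices B and C, $\Delta_a$ denotes the gap of arm $a$. We analyze the algorithms on unlimited data. Truncating Algorithm 1 at round $T$ can only reduce its regret and its nonreplication probability.

### B.1 Replicability of Algorithm 1

Fix a phase $p$, with $e$ and $g$ as in Section 4. By the choice of the $p_i$, we have $\frac1e\int_0^g1/m_e\ge\rho^{-2}\ge4$. Since $m_e\ge1$ within distance $e$ of $0$ and of $g$, these two ends contribute at most $2$. Hence $g>2e$ and $\frac1e\int_e^{g-e}1/m_e\ge\rho^{-2}/2$. The density $f_p$ is therefore well defined, and

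$$e\int m_ef_p^2\le2\rho^2 .$$

Moreover, $\psi_p=0$ on $(-\infty,e/2]$ and $\psi_p=1$ on $[g-e/2,\infty)$.

Let the good event be that in every phase $p$, each sample mean is within $e_p/(2w_p)$ of its expectation. There are at most $K^2$ sample means, so this event fails with probability at most $\rho/(4T)$. On the good event, induction over the phases shows that:

- $|\hat\Delta_a-\Delta_a|\le e/w_p\le e/2$ for every active arm;
- the best arm is kept;
- each rank $i$ is removed by the end of phase $p_i$.

For $|x-\Delta_a|\le e/2$, Cauchy–Schwarz gives

$$\psi_p'(x)^2=\Big(\frac1e\int_{|y-x|\le e/2}f_p(y)\,dy\Big)^2\le\frac1e\int_{|y-\Delta_a|\le e}f_p(y)^2\,dy .$$

Consider two runs that enter the phase with the same active set and have accurate estimates so far. Then

$$\sum_a\big(\psi_p(\hat\Delta_a)-\psi_p(\hat\Delta'_a)\big)^2\le\frac{4e^2}{w_p^2}\cdot\frac1e\int m_ef_p^2\le\frac{8\rho^2}{w_p^2}.$$

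Write $\alpha_a=\frac\pi2\psi_p(\hat\Delta_a)$. The Hellinger affinity of $Q$ and $Q'$ is $\prod_a\cos(\alpha_a-\alpha_a')$. Therefore

$$\mathrm{TV}(Q,Q')^2\le1-\prod_a\cos^2(\alpha_a-\alpha'_a)\le\sum_a(\alpha_a-\alpha'_a)^2\le(5\rho/w_p)^2 .$$

Since $U_p$ is fresh, the runs separate in this phase with probability at most $10\rho/w_p$. Using $\sum_{p\ge0}2^{-p/\ell}\le2\ell$, the total nonreplication probability is at most $\rho/2+2\cdot\rho/(4T)\le\rho$.

### B.2 Regret bound of Algorithm 1

Write $\epsilon_i=\epsilon_i(\rho)$. The $n_p$ decrease geometrically in $p$. On the good event, rank $i$ is therefore drawn

$$O\big(\ell^2\log(KT/\rho)\,4^{p_i/\ell}/\epsilon_i^2\big)$$

times. If $p_i\le\ell$, then $4^{p_i/\ell}\le4$. If $p_i>\ell$, then $\Delta_i\le2K\epsilon_i$ and $\ell\ge4$ give

$$\frac{\Delta_i4^{p_i/\ell}}{\epsilon_i^2}\le\frac{8K\,2^{-p_i/2}}{\Delta}\le\frac8{K\Delta}.$$

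These terms sum to at most $8/\Delta\le8\Psi_\rho$. The bad event adds at most $1$ to the expected regret. This proves Theorem 2. ∎

## Appendix C. Proofs on Algorithm 2

### C.1 Good events

Let $\mathcal G_1$ be the event that in each phase $p\le3+\log_2T$ of Step 1, all sample means are within $2^{-p}/8$ of their expectations. For large $C_1$, we have $\mathbb P[\mathcal G_1^c]\le\rho/(16T)$.

Suppose first that $\Delta<1/T$. A phase completed within $T$ rounds has $2^{-p}\ge T^{-1/2}$, so on $\mathcal G_1$ it removes neither of the two best arms. Both runs then use the fallback with probability at least $1-\rho$. The horizon conditions of Theorem 3 exclude this case, so there is no regret bound to prove.

From now on, assume $\Delta\ge1/T$, and define $D$ by letting Steps 1–3 run without interruption. On $\mathcal G_1$, Step 1 returns the best arm. Every other arm $a$ is removed in a phase with

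$$2\Delta_a/5\le2^{-p}\le4\Delta_a/3, \tag{1}$$

and $|d_a-\Delta_a|\le d_a/4$. Steps 1–2 therefore take $O(LH_2+(\rho\Delta)^{-2})$ rounds. By the clipping and $K^{2/q}\le e^2$, we also have $\hat\Phi\asymp LH_2+(\rho\Delta)^{-2}$. For large $C_3$, Steps 1–2 thus take at most $D$ rounds.

Consequently, on $\mathcal G_1$ the fallback occurs exactly when $D>\lfloor T/K\rfloor$. Otherwise the padding ends by round $2D\le T$, and the top count is $T-D$. In both cases the top count is a function of $D$.

At most $2K$ phases satisfy (1) for some arm. Let $\mathcal G_2$ be the event that all sample means in these phases are within $2^{-p}/(8q)$ of their expectations. Since $L\ge q^2\log(K/\rho)$, we have $\mathbb P[\mathcal G_2^c]\le\rho/16$ for large $C_1$. On $\mathcal G_1\cap\mathcal G_2$ we have $|d_a-\Delta_a|\le d_a/(4q)$. Hence $d_a^{-s}$ and $\Delta_a^{-s}$ are within a factor $2$ for $s\le q$.

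### C.2 Replicability of Algorithm 2

Condition on an outcome of Step 1 in $\mathcal G_1\cap\mathcal G_2$. The variables $x_a\sim\mathcal N(\Delta_a,\sigma_a^2)$ are independent. For $t\le t_a$, the variable $e^{-tx_a-t^2\sigma_a^2/2}$ has mean $e^{-t\Delta_a}$ and standard deviation

$$e^{-t\Delta_a}\sqrt{e^{t^2\sigma_a^2}-1}\le t\sigma_a\,e^{-t\Delta_a+t^2\sigma_a^2/2}\le t\sigma_a\,e^{-t\Delta_a(1-1/(2q))}.$$

By Minkowski's inequality, the term of arm $a$ in the unclipped $\hat H_s$ has standard deviation at most $Cs\sigma_a\Delta_a^{-s-1}$. Therefore

$$\mathrm{Var}(\hat H_s/H_s)\le Cs^2\sum_a\frac{\omega_{a,s}^2}{n_ad_a^2}\le\frac{Cs^2\rho^2}{C_2}.$$

The mean of that term is $\Delta_a^{-s}\,\mathbb P[\mathrm{Gamma}(s,1)\le t_a\Delta_a]$, and $t_a\Delta_a\ge C_2q\log(K/\rho)/8$. Its relative bias is thus at most $2^se^{-t_a\Delta_a/2}\le\rho/\sqrt{C_2}$ for large $C_2$.

The clipping interval contains $H_s$. Clipping therefore does not increase the error, and it ensures $\hat H_s/H_s\ge1/4$. We obtain $\mathbb E|\log(\hat H_s/H_s)|\le Cs\rho/\sqrt{C_2}$. For large $C_2$,

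$$\mathbb E|\log(\hat\Phi/\Phi)|\le\mathbb E|\log(\hat H_2/H_2)|+\frac2q\,\mathbb E|\log(\hat H_q/H_q)|\le\frac\rho4 .$$

Given the estimates of two runs, their values of $D$ differ with probability at most $|\log\hat\Phi-\log\hat\Phi'|$. The top counts therefore differ with probability at most $4\cdot\rho/16+\rho/2\le\rho$.

### C.3 Regret bound of Algorithm 2

Under the horizon condition, there is no fallback on $\mathcal G_1$. Steps 1–2 then cost

$$O\Big(\sum_a\frac{L+(\omega_{a,2}+\omega_{a,q})/\rho^2}{\Delta_a}\Big)=O\Big(HL+\frac1{\rho^2\Delta}\Big).$$

The padding arm has gap $O(\Delta)$, so padding costs $O(D\Delta)$. This obeys the same bound because $\Delta H_2\le H$. The event $\mathcal G_1^c$ adds at most $1$.

With known gaps, $D$ is deterministic and bounds the length of Step 1 on $\mathcal G_1$. The top count is then deterministic on $\mathcal G_1$, and the same calculation gives regret $O(HL)$. This proves Theorem 3. ∎

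## Appendix D. Proofs on the Lower Bounds with Known Means

Let $\lambda=C_0\log K$ for a sufficiently large universal constant $C_0$, and let $\pi$ be uniform. For Theorem 4, set $\rho=1/2$. Fix a rank $i\ge2$ and put

$$n=\left\lfloor\min\{(32\lambda\epsilon_i(\rho))^{-2},\,T/2\}\right\rfloor .$$

An arm is *opened* when it is selected for the $(n+1)$-st time. Let $O$ be the set of ranks opened during the run.

**Lemma 7.** If the algorithm is $\frac12$-replicable in counts and $\mathbb P[1\in O]\ge0.99$, then $\mathbb P[i\in O]\ge c$.

**Lemma 8.** There is a universal $\rho_0>0$ such that the following holds for $\min\{\rho_0,(2K)^{-1/2}\}\le\rho\le\rho_0$. If the algorithm is $\rho$-replicable in sequence and $\mathbb P[1\in O]\ge0.99$, then $\mathbb P[i\in O]\ge c$.

**Proof of Theorems 4 and 5.** If $\mathbb P[1\in O]<0.99$ for the threshold $n$ of some rank $i$, the regret is at least $0.01\,T\Delta/2$. Otherwise the lemmas give

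$$\mathbb E[N_i]\ge c\min\{(\lambda\epsilon_i(\rho))^{-2},T\}\qquad\text{for every }i\ge2 .$$

Multiplying by $\Delta_i$ and summing proves Theorem 4. It also proves Theorem 5 in the range of Lemma 8.

A smaller $\rho$ can be replaced by $\min\{\rho_0,(2K)^{-1/2}\}$, which leaves $\Psi_\rho$ unchanged by Lemma 1(2). For $\rho\ge\rho_0$, Lemma 1(3) gives $\Psi_\rho\le C\Psi_{1/2}$, and Theorem 4 applies. ∎

The rest of this appendix proves the two lemmas.

### D.1 A chain of urns

**Blocks.** Let $\epsilon=2\epsilon_i(\rho)$, so that $R_i(\epsilon)<\rho^{-2}$, and let $J=\lfloor\Delta_i/(\lambda\epsilon)\rfloor$. If $J\ge1$, divide $[0,\Delta_i]$ into consecutive intervals $I_1,\dots,I_J$ of equal length $w\in[\lambda\epsilon,2\lambda\epsilon]$. Let $B_j$ be the set of ranks whose gaps lie in the interior of $I_j$. In all cases, put $B_0=\{1\}$, $B_{J+1}=\{i\}$ and $m_j=|B_j|$.

Consider the points of $I_j$ at distance more than $\epsilon$ from its ends. They form an interval of length at least $w/2$. On it, $m_\epsilon\ge1$ almost everywhere, and the integral of $m_\epsilon$ is at most $2\epsilon m_j$. By Cauchy–Schwarz, $(w/2)^2\le2\epsilon m_j\int_{I_j}1/m_\epsilon$. Hence

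$$m_j\ge\frac\lambda4\quad(1\le j\le J),\qquad\sum_{j=1}^J\frac1{m_j}\le\frac8{\lambda^2\rho^2}. \tag{2}$$

We take $C_0$ large enough that $\lambda\ge400$.

**Overlap.** Let $P_r$ be the law of the first $n$ rewards of rank $r$. For $0\le j\le J$, the means in $B_j\cup B_{j+1}$ lie in an interval of length $4\lambda\epsilon$, and $4\lambda\epsilon\sqrt n\le1/4$. The likelihood is log-concave in the mean, so its minimum over this interval is attained at an endpoint. The two endpoint laws have total variation distance at most $1/(4\sqrt{2\pi})<0.1$. Thus there is a law $Q_j$ with

$$P_r\ge0.9\,Q_j\qquad\text{for all }r\in B_j\cup B_{j+1}.$$

This is the only use of the Gaussian assumption in this appendix. For Bernoulli means in $[1/4,3/4]$, it follows from Pinsker's inequality after the constant 32 in the definition of $n$ is increased.

**Tags.** Let $\theta_0=\theta_{J+1}=0.9$, and let $\theta_j=1/4$ otherwise. Independently of $U$ and $\pi$, give each rank $r$ an independent tag $\tau_r$. A rank in $B_j$ receives each tag in $\{j-1,j\}\cap\{0,\dots,J\}$ with probability $\theta_j$. In all other cases the tag is $\perp$.

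If $\tau_r=j$, draw the first $n$ rewards of rank $r$ from $Q_j$. If $\tau_r=\perp$, draw them from the residual law that makes the mixture equal to $P_r$. This law exists by the overlap bound. Later rewards are drawn as usual, so the dataset has its original distribution. We call the set of ranks with tag $j$ *urn $j$*.

**Sampling without replacement.** Let $\mathcal F_0$ be generated by the seed, the tag of each rank, the tag of each arm, the ranks of the arms tagged $\perp$, and the first $n$ rewards of each arm. Let $\mathcal F_k$ add the ranks and the complete reward rows of the first $k$ opened arms.

Within an urn, the likelihood of the first $n$ rewards does not depend on how its arms are matched to its ranks. Given $\mathcal F_0$, these matchings are therefore independent and uniform. The $k$-th opened arm, or its nonexistence, is determined by $\mathcal F_{k-1}$. The later rewards of an opened arm depend only on its rank. Induction on $k$ gives the following property.

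> **(U)** Given $\mathcal F_{k-1}$, if the $k$-th opened arm has tag $j\ne\perp$, its rank is uniform among the unopened ranks of urn $j$.

For a set $S$ of ranks, let $u_j(S)$ and $v_j(S)$ count the ranks with tag $j$ in $B_j\setminus S$ and in $B_{j+1}\setminus S$, respectively. Primes refer to a second run with the same $U$ and $\pi$ and an independent dataset. The second run is independent of $\tau=(\tau_r)$.

**Lemma 9.** Let $X=\sum_kd_k$ be a finite sum of martingale differences with $\sum_kd_k^2\le V$ almost surely. Then $\mathbb E\,e^{|X|/(2\sqrt V)}\le3$. The same bound holds for a centered function of independent variables with bounded differences $c_r$ satisfying $\sum_rc_r^2\le V$.

*Proof.* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Hence

$$e^{\pm X/(2\sqrt V)}\le e^{1/4}\prod_k\Big(1\pm\frac{d_k}{2\sqrt V}\Big),$$

and each product has mean one. For the second claim, apply the first to the Doob martingale. ∎

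### D.2 Proof of Lemma 7

Suppose $J=0$. With probability at least $0.81-0.01$, ranks $1$ and $i$ are both in urn 0 and one of them is opened. By (U), the first one opened is $i$ with probability $1/2$, which proves the lemma in this case.

Now let $J\ge1$ and $\zeta=10^{-5}$. We show that opening a constant fraction of $B_1$ forces the algorithm to open a constant fraction of $B_J$.

**(A) A statistic whose mean telescopes.** Let $h_j(x)=\sum_{l=1}^x1/\max\{l,m_j/100\}$. For $1\le j<J$, define

$$X_j(S)=\big[h_j(u_j(\emptyset))-h_j(u_j(S))\big]-\big[h_{j+1}(v_j(\emptyset))-h_{j+1}(v_j(S))\big].$$

For a fixed set $S$, its mean over the tags is $\Lambda_j(S)-\Lambda_{j+1}(S)$, where

$$\Lambda_j(S)=\mathbb E\,h_j\big(\mathrm{Bin}(m_j,\tfrac14)\big)-\mathbb E\,h_j\big(\mathrm{Bin}(|B_j\setminus S|,\tfrac14)\big).$$

On $\{0,\dots,m_j\}$, the increments of $h_j$ lie in $[1/m_j,100/m_j]$. With $\beta_j(S)=|S\cap B_j|/m_j$, this gives

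$$\beta_j(S)/4\le\Lambda_j(S)\le25\,\beta_j(S). \tag{3}$$

**(B) The same statistic is a martingale.** Follow $X_j(S)$ as the opened set $S$ grows during the first run. Freeze it as soon as $u_j(S)<m_j/100$ or $v_j(S)<m_{j+1}/100$, and let $M_j$ be its final value.

Before freezing, by (U), an opening from urn $j$ changes the statistic by $1/u_j$ with probability $u_j/(u_j+v_j)$, and by $-1/v_j$ otherwise. The increments thus have conditional mean zero. Each rank in $B_j$ causes at most one increment in total, of size at most $100/m_j$.

**(C) Concentration.** For large $C_0$, the following hold together with probability at least $0.99$.

- (E1) For all $s\in[J]$, $\ \big|\sum_{j=s}^{J-1}M_j\big|\le\zeta$.
- (E2) For all $s\in[J]$, $\ \big|\sum_{j=s}^{J-1}X_j(O')-\Lambda_s(O')+\Lambda_J(O')\big|\le\zeta$.
- (E3) For all $j\in[J]$ and $A\in\{B_j,\ B_j\cap O',\ B_j\setminus O'\}$, each of the tags $j-1$ and $j$ occurs in $A$ a number of times within $\zeta m_j$ of $|A|/4$.

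For (E1), apply Lemma 9 with $V=C/\lambda^2$, which is valid by (2). For (E2), condition on $O'$. Changing one tag in $B_j$ changes the sum by at most $400/m_j$, so Lemma 9 applies again with $V=C/\lambda^2$. For (E3), use Hoeffding's inequality and $m_j\ge\lambda/4$. There are $O(K)$ inequalities, each failing with probability at most $3e^{-c\lambda}$.

**(D) The first block.** Given the tags, if $\tau_1=0$, then rank 1 is the $l$-th rank opened from urn 0 with probability at most $1/(v_0(\emptyset)+1)$. Consider the event that $\tau_1=0$, that $v_0(\emptyset)\ge m_1/5$, and that rank 1 is opened after fewer than $m_1/100$ other ranks of urn 0. Its probability is at most $(m_1/50)/(m_1/5)=0.1$.

Let $\mathcal E$ be the event that this does not happen, that (E1)–(E3) hold, and that $O=O'$, $1\in O$, $\tau_1=0$ and $\tau_i=J$. The set $O$ is a function of the counts, so

$$\mathbb P[\mathcal E]\ge1-(0.1+0.01+0.5+0.01+0.1+0.1)=0.18 .$$

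On $\mathcal E$ we have $\beta_1(O)\ge1/100$.

**(E) Propagation along the chain.** Work on $\mathcal E$. Let $s$ be the largest index in $[J]$ with $\beta_s(O)\ge1/100$. By (E3), for $j\in[J]$ each of the two tags initially occurs between $0.24m_j$ and $0.26m_j$ times in $B_j$. For $j>s$, each still occurs at least $0.24m_j$ times in $B_j\setminus O$. Hence no urn $j$ with $s<j<J$ freezes.

If $s<J$ and urn $s$ froze, it did so with $u_s<m_s/100$. At that moment, the first bracket of $X_s$ was at least $\log12$ and the second was at most $1/12$. This contradicts $|M_s|\le2\zeta$, which follows from (E1).

Thus $M_j=X_j(O)=X_j(O')$ for $s\le j<J$. By (E1), (E2) and (3),

$$25\,\beta_J(O)\ge\Lambda_J(O)\ge\Lambda_s(O)-2\zeta\ge\tfrac1{400}-2\zeta\ge\tfrac1{500}.$$

Hence $\beta_J(O)\ge8\zeta$. By (E3), at least $\zeta m_J$ ranks of urn $J$ are opened.

**(F) The last urn.** While rank $i$ is unopened and in urn $J$, each opening from that urn selects it with probability at least $1/(m_J+1)$. Summing these conditional probabilities gives

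$$\mathbb P[i\in O]\ge\frac{\zeta m_J}{m_J+1}\,\mathbb P[\mathcal E,\ i\notin O]\ge\frac\zeta2\big(0.18-\mathbb P[i\in O]\big).$$

This proves the lemma. ∎

### D.3 Proof of Lemma 8

For small $\rho$, the sum in (2) can be large, and concentration alone is insufficient. We compare expectations instead.

**(A) A function of the opening order.** Let $\mathbf r=(r_1,r_2,\dots)$ list the ranks in order of opening. Cut the list just after the first step at which some block $B_j$, $0\le j\le J+1$, has at least half of its ranks opened. All sums over $k$ below run over this list.

Let $S_k=\{r_1,\dots,r_{k-1}\}$, and define

$$b_{j,k}=|B_j\setminus S_k|>\frac{m_j}2,\qquad g_{j,k}=\frac{\mathbf 1[r_k\in B_j]}{b_{j,k}},\qquad G_j=\sum_kg_{j,k}\le2 .$$

If $B_j$ ends the list by becoming half opened, then $G_j\ge1/2$.

Let $\eta=\lambda/8$, so that $\eta g_{j,k}\le1$ for $j\in[J]$. Let $(\nu_{j,k})_{j\in[J]}$ be the probability vector proportional to $\exp(\eta\sum_{l<k}g_{j,l})$, and let $\nu_{0,k}=1$. When $J\ge1$, applying $e^x\le1+2x$ on $[0,1]$ to the successive normalizing sums gives

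$$\eta\max_{j\in[J]}G_j\le\log J+2\eta\sum_k\sum_{j=1}^J\nu_{j,k}g_{j,k}. \tag{4}$$

Put $c_{j,k}=\sum_{l=0}^j\nu_{l,k}\le2$. Summation by parts gives

$$Y(\mathbf r):=\sum_k\sum_{j=0}^Jc_{j,k}(g_{j,k}-g_{j+1,k})=\sum_k\sum_{j=0}^J\nu_{j,k}g_{j,k}-\sum_kc_{J,k}\,g_{J+1,k}.$$

The last sum is at most $2\cdot\mathbf 1[i\in O]$. If $1\in O$ and $i\notin O$, then one of $B_0,\dots,B_J$ ends the list. Since $(\log J)/\eta\le1/4$ for large $C_0$, inequality (4) and $\nu_{0,k}=1$ then give $Y\ge1/8$. In all cases,

$$Y(\mathbf r)\ge\tfrac18\mathbf 1[1\in O]-3\cdot\mathbf 1[i\in O]. \tag{5}$$

**(B) One statistic, evaluated in two ways.** Define

$$X(\mathbf r,\tau)=\sum_k\sum_{j=0}^J\frac{c_{j,k}\,\mathbf 1[\tau_{r_k}=j]}{\theta_j\theta_{j+1}\,b_{j,k}\,b_{j+1,k}}\Big(v_j(S_k)\mathbf 1[r_k\in B_j]-u_j(S_k)\mathbf 1[r_k\in B_{j+1}]\Big).$$

Let $\mathcal R=\sum_{j=0}^{J+1}1/m_j$. By (2), $\mathcal R\le2+8/(\lambda\rho)^2$.

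First, use the list of the first run. The tag $\tau_{r_k}$, the coefficients, and the existence of step $k$ are $\mathcal F_{k-1}$-measurable. By (U), the parenthesis has conditional mean zero when $\tau_{r_k}=j$. If $r_k\in B_j$, the $k$-th increment is at most $64/m_j$ in absolute value. Thus $Z_1=X(\mathbf r,\tau)$ has mean zero, and Lemma 9 applies with $V=C\mathcal R$.

Second, fix a list and average over the tags. Their independence gives

$$\mathbb E_\tau X(\mathbf r,\tau)=Y(\mathbf r).$$

Changing the tag of a rank in $B_j$ changes its own increment by at most $128/m_j$. It changes the increments of ranks in the neighboring blocks by at most $64(G_{j-1}+G_{j+1})/m_j\le256/m_j$ in total, omitting blocks that do not exist. No other increment changes. The second list $\mathbf r'$ is independent of $\tau$. Hence $Z_2=X(\mathbf r',\tau)-Y(\mathbf r')$ also has mean zero, and Lemma 9 applies with $V=C\mathcal R$.

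**(C) Using replicability.** Let $F=\{\mathbf r\ne\mathbf r'\}$, so that $\mathbb P[F]\le\rho$. Outside $F$ we have $Y(\mathbf r)=Z_1-Z_2$. By Lemma 9 and Jensen's inequality,

$$\mathbb E\big[|Z_l|\mathbf 1_F\big]\le C\sqrt{\mathcal R}\;\mathbb P[F]\log\frac3{\mathbb P[F]}\qquad(l=1,2).$$

Since $Z_1-Z_2$ has mean zero,

$$\mathbb E[Y(\mathbf r)\mathbf 1_{F^c}]=-\mathbb E[(Z_1-Z_2)\mathbf 1_F]\le C\Big(\rho+\frac1\lambda\Big)\log\frac3\rho .$$

Choose $\rho_0\le0.1$ small, and then $C_0$ large. The right side is then at most $0.01$ throughout the range of the lemma. By (5),

$$0.01\ge\frac{0.99-0.1}8-3\,\mathbb P[i\in O],$$

so $\mathbb P[i\in O]\ge0.03$. ∎

## Appendix E. Proofs on the Lower Bound for the Top Count

In this appendix, $N(a)$ is the number of draws of arm $a$.

**Lemma 10.** Move the mean of one arm $b$ along an interval of length $\Delta$. Suppose that a fixed arm $a$, possibly equal to $b$, is the unique best arm in the interior of this interval. Let $\mathcal E$ be an event determined by $N(a)$ that depends on the row of $b$ only through its first $n$ entries. Then the probabilities of $\mathcal E$ at the two endpoints differ by at most $\rho+\frac32\rho\Delta\sqrt n$.

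**Proof of Theorem 6.** If $\rho\le1/10$ and $n\le(15\rho\Delta)^{-2}$, the bound of Lemma 10 is at most $0.2$.

*Part 1.* Let $n$ be the largest integer strictly below $\min\{T/2,(15\rho\Delta)^{-2}\}$. Pair each $\pi$ with the bijection that exchanges ranks 1 and 2, and let $a,b$ be the two arms involved. Raising the second-best mean to $\mu_1$ leads from either instance to the same tied instance.

The events $\mathcal E_a=\{T-N(a)\le n\}$ and $\mathcal E_b=\{T-N(b)\le n\}$ are disjoint. Each depends on at most the first $n$ rewards of the other arm. By Lemma 10, the probability of $\mathcal E_a$ when $a$ is best and that of $\mathcal E_b$ when $b$ is best sum to at most $1.4$. Hence $\overline{\mathrm{Regret}}(T)\ge0.3(n+1)\Delta$.

*Part 2.* Let $n=\lfloor3T/(2K)\rfloor$, so that $n\le3T/4$ and $n\le(15\rho\Delta)^{-2}$. When all means equal $\mu_2$, the average of $\mathbb P[N(a)>n]$ over $a$ is at most $2/3$. Raise arm $a$ by $\Delta$ and apply Lemma 10. On average over $a$, the best arm is then drawn at most $3T/4$ times with probability at least $1/3-0.2>1/8$. The regret is therefore at least $T\Delta/32$. ∎

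**Proof of Lemma 10.** Let $f(t)=\mathbb P_t[\mathcal E\mid U]$, where $t$ is the mean of arm $b$. If $y_1,\dots,y_n$ are its first $n$ rewards, then

$$|f'(t)|=\Big|\mathbb E_t\Big[\big(\mathbf 1_{\mathcal E}-\tfrac12\big)\sum_{l\le n}(y_l-t)\,\Big|\,U\Big]\Big|\le\frac{\sqrt n}2 .$$

Top-count replicability gives $\mathbb E_U[f(1-f)]\le\rho/2$ in the interior of the interval. By continuity, this also holds at the endpoints.

Let $\phi(x)=3x^2-2x^3$. Since $\phi'(x)=6x(1-x)$, the derivative of $\mathbb E_U\phi(f(t))$ is at most $\frac32\rho\sqrt n$ in absolute value. Since $|\phi(x)-x|\le x(1-x)$, replacing $\phi(f)$ by $f$ costs at most $\rho/2$ at each endpoint. ∎
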